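\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}

\title{Provable Reinforcement Learning from Uncurated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

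\begin{abstract}
Recordings of agents at work show no actions, and they mix useful behavior with irrelevant or even impossible behavior. We study whether they make reinforcement learning on a new task sample efficient when a simulator can be restarted from recorded states. We show that one can compete, up to error $\epsilon$, with every policy in a class $\Pi$ whose state trajectories are covered by the recordings within a factor $C$. No realizability, completeness or structural assumption is needed. The algorithm uses $O(C\log|\Pi|/\epsilon)$ recordings, whatever the horizon and the number of actions. Its number of simulator calls is polynomial in the horizon, the number of actions and $\log|\Pi|$, with exponent $O(\epsilon^{-1}\log(2C/\epsilon))$. The main tool is a substitute for the likelihood ratio of a state trajectory that can be computed by simulation, for all policies at once. When recordings are grouped by task, the same tool gives fully polynomial guarantees, including representation learning from observations with no Bellman error term. Lower bounds show that resets and whole trajectories are both needed.
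\end{abstract}

\section{Introduction}\label{sec:intro}

A person who has watched others at work can pick up a new job with little trial and error. She need not know which muscles they moved or what they were trying to do, and many of them may have failed. An artificial agent without such experience can need a number of trials exponential in the horizon. Can watching help it in the same way?

\citet{arora2020} formalized one part of this question. In their observation-alone setting, the learner sees the states visited by experts on many tasks and may restart a simulator from those states. They bound the number of demonstrations needed for a new \emph{imitation} task, up to a Bellman error term. In experiments with action labels they also found that demonstrations of other tasks speed up \emph{reinforcement learning} (RL) on a new task, and they asked for an explanation. A good representation cannot be the whole answer, since RL can be exponentially hard even when an optimal policy is linear in known features \citep{du2020}.

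This paper gives an answer in terms of coverage, in a setting with less supervision. The data are state sequences, which we call \emph{videos}, drawn from an arbitrary distribution. They carry no actions and no task labels, and they need not obey the dynamics. The main idea is to guess the missing actions with a predictor that is only required to be consistent with the learner's own rollouts. The guesses may be far from the true actions, but the importance weights they induce satisfy the one inequality that the analysis needs. The contributions are as follows.
\begin{itemize}
\item We give an RL algorithm that competes with every policy covered by the videos, including policies that no demonstrator followed (Theorem~\ref{thm:rl}). It uses $O(C\log|\Pi|/\epsilon)$ videos. For fixed $C$ and $\epsilon$ it makes polynomially many simulator calls.
\item When videos are grouped by task, we obtain fully polynomial algorithms for representation learning and for RL (Theorem~\ref{thm:rep} and Corollary~\ref{cor:groups}). They tolerate a majority of corrupted tasks. The representation bound has no Bellman error and no explicit dependence on the horizon, the number of actions or the discriminator class.
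\item We show that the number of videos is optimal up to the logarithm of the simulator budget. We also show that the problem becomes exponentially hard without resets to video states, or when only individual frames are covered.
\end{itemize}
To our knowledge, Theorem~\ref{thm:rl} is the first guarantee for RL from uncurated action-free data that avoids exponential dependence on the horizon in arbitrary MDPs with arbitrary policy classes. It falls short of a fully polynomial bound, since the exponent grows with $\log C$ and $1/\epsilon$. All results concern samples and simulator calls. The algorithms enumerate $\Pi$ and are not computationally efficient.

\paragraph{Organization:} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:frame} introduces the simulated likelihood ratios. Section~\ref{sec:rl} applies them to RL and Section~\ref{sec:rep} to representation learning. Section~\ref{sec:low} states the lower bounds and Section~\ref{sec:con} concludes. Complete proofs are in the appendix.

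\section{Related Work}\label{sec:rel}

The best policy in a class can be found with about $K^H\log|\Pi|/\epsilon^2$ episodes, where $K$ is the number of actions and $H$ the horizon \citep{kearns1999}. Exponential dependence is unavoidable in general \citep{jia2023}. Classical methods escape it by resetting to a distribution that covers the states of a good policy \citep{kakade2002,bagnell2003}. Unless that distribution is close to the good policy's own, their guarantees need the class to be closed under policy improvement. Without closure there are exponential lower bounds in the agnostic case \citep{kls2025} and in the realizable case \citep{li2026}. Positive results with resets assume Block MDP structure \citep{kls2025} or realizable value functions \citep{mhammedi2024}. We assume neither, and instead ask for coverage of whole trajectories. This notion is also used to study pre-training of language models \citep{chen2025}, where the actions are observed.

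For imitation from observations, \citet{sun2019} and \citet{arora2020} give model-free guarantees with a Bellman error term, and \citet{kidambi2021} use a model class. \citet{swamy2023} combine resets to expert states with rollouts, as we do, and obtain bounds polynomial in the horizon. In all of these works the goal is to match the expert who supplied the demonstrations. With action labels, \citet{foster2024} show that log-loss behavior cloning has horizon-free rates. Section~\ref{sec:rep} obtains a rate of the same form without labels. \citet{misra2024} analyze representation learning from videos under latent-state assumptions, and \citet{schur2026} studies when latent actions are identifiable. Labeling videos with an inverse dynamics model is common in practice \citep{torabi2018,baker2022}. We never assume that an accurate model of this kind can be learned.

The proofs borrow several ideas. Estimating likelihood ratios with classifiers is standard in simulation-based inference \citep{cranmer2015}. Our action predictor is trained by the boosting argument behind leakage simulation, multicalibration and outcome indistinguishability \citep{jetchev2014,hebert2018,dwork2021}, in the form of projected gradient steps \citep{zinkevich2003}. The stack of weights in Section~\ref{sec:rl} is in the spirit of the dense model theorem \citep{reingold2008}. Boosting the weight of a light set is a device of \citet{clarkson1995}, the square-root supermartingale in Section~\ref{sec:rep} follows \citet{walker2004}, and \citet{das2023} use batches to tolerate a majority of outliers. The new steps are the change-of-measure inequality of Lemma~\ref{lem:weights} and its use to score policies in Lemma~\ref{lem:score}.

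\section{Preliminaries}\label{sec:pre}

\paragraph{Markov decision processes (MDPs):} An MDP has a countable state space of any size, an action set $\cA$ with $|\cA|=K$, a horizon $H\ge2$, an initial distribution $\nu$ and transition distributions $P_{s,a}$. Each state records its level $h\in[H]$. A policy $\pi$ maps a state $s$ to a probability vector $\pi(s)\in\mathbb{R}^K$. We fix a finite class $\Pi$ with $|\Pi|\ge2$.

A \emph{trajectory} is a sequence $\tau=(s_1,\dots,s_H)$ with one state from each level. Let $P^\pi$ be the law of the trajectory under $\pi$. A distribution $p$ over $\Pi$ is executed by drawing one policy per episode, so $P^p=\sum_\pi p(\pi)P^\pi$. A reward is a function $r(\tau)\in[0,1]$ of the states. We write $J(\pi)=\E_{\tau\sim P^\pi}r(\tau)$ and define $J(p)$ in the same way. Logarithms are natural.

\paragraph{Videos and resets:} The learner knows $\Pi$ but not $\nu$ or $P$. It can request independent videos from an arbitrary unknown distribution $M$ over trajectories. In one \emph{call} it can draw an initial state, evaluate $r$ on a trajectory, or draw from $P_{s,a}$, where $s$ is any state seen in a video or returned by an earlier call. Such resets are permitted in the observation-alone setting of \citet{arora2020}.

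\paragraph{Coverage:} For $C\ge1$, the \emph{covered value} of a policy is
\[
J_C(\pi)=\sum_\tau \min\{P^\pi(\tau),\,C\,M(\tau)\}\,r(\tau),\qquad\text{and}\qquad J_C^*=\max_{\pi\in\Pi}J_C(\pi).
\]
If $P^\pi\le CM$ then $J_C(\pi)=J(\pi)$. This holds when a $1/C$ fraction of the videos come from $\pi$ and the rest are arbitrary. It can also hold when no video was produced by $\pi$.

\paragraph{Probes:} A \emph{probe} with finite index set $\cI$ and \emph{price} $w\ge1$ is a randomized procedure that takes a trajectory $\tau$, makes at most $w$ calls, and returns a vector $\hat f(\tau)\in[0,1]^{\cI}$. Its \emph{tests} are the means $f_i(\tau)=\E\hat f_i(\tau)$ for $i\in\cI$. Every run of a procedure uses fresh randomness.

\section{Simulated Likelihood Ratio Framework}\label{sec:frame}

Our goal is a statement of the following kind.

\begin{inftheorem}
Fix $C$ and $\epsilon$. In every MDP and for every video distribution, $O(C\log|\Pi|/\epsilon)$ videos and $\mathrm{poly}(H,K,\log|\Pi|)$ calls suffice to find a policy in $\Pi$ with expected value at least $J^*_C-\epsilon$.
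\end{inftheorem}

Imitating the videos of highest reward does not achieve this, because their success may be due to luck. Suppose instead that, for a distribution $p$ over $\Pi$, we could compute the ratios $L_\pi(\tau)=P^\pi(\tau)/P^p(\tau)$. Episodes from $p$ would then evaluate every policy whose ratio is bounded, and the videos would reveal the covered policies whose ratio is too large.

These ratios cannot be estimated in general, since the simulator may never return the same state twice. We keep only two of their properties: they average to one under $p$, and $\E_{P^\pi}[f/L_\pi]\le\E_{P^p}f$ for all $f\ge0$. Both can be enforced for exponentially many prescribed tests $f$.

\begin{lemma}[Simulated likelihood ratios]\label{lem:weights}
Given a distribution $p$ over $\Pi$, a probe with index set $\cI$ and price $w$, and $\zeta\in(0,1]$, there is a randomized procedure that maps any trajectory $\tau$ to positive weights $(L_\pi(\tau))_{\pi\in\Pi}$ with the following properties.
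\begin{enumerate}
\item On every run, $\sum_\pi p(\pi)L_\pi(\tau)=1$.
\item For every $\pi\in\Pi$ and $i\in\cI$,
\[
\E_{\tau\sim P^\pi}\left[\frac{f_i(\tau)}{L_\pi(\tau)}\right]\le\E_{\tau\sim P^p}f_i(\tau)+\zeta ,
\]
where the left side also averages over the run.
\item A run makes at most $\Lambda w$ calls, where $\Lambda=O\big(H^2(HK/\zeta)^{12}\log(|\cI||\Pi|)\big)$.
\end{enumerate}
\end{lemma}

The weights have the form $L_\pi\propto\prod_{h<H}\ip{\pi(s_h)}{\rho_h}$, where $\rho_h$ is a probability vector that guesses the action taken between $s_h$ and $s_{h+1}$. Each guess comes from a predictor trained at the single state $s_h$. The proof is in Appendix~\ref{app:weights}.

\section{Reinforcement Learning from Uncurated Videos}\label{sec:rl}

The algorithm takes $C\ge1$, $\epsilon\in(0,1)$ and an integer \emph{depth} $D\ge1$. It sets
\[
B=\frac{20CD}{\epsilon},\qquad \gamma=B^{-1/D},\qquad \kappa=\frac{\gamma\epsilon}{4B},\qquad N=\left\lceil\frac{4\log|\Pi|}{\kappa\gamma\epsilon}\right\rceil .
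\]

\paragraph{Choice of weights:} We would like to apply Lemma~\ref{lem:weights} with the test $rL_\pi$, which would give $J(\pi)\le\E_{P^p}[rL_\pi]$ up to a small error. This is circular, because the weights are built from the tests. We therefore build a stack of procedures $L^0,\dots,L^D$ for a given $p$. Let $L^0_\pi\equiv1$. Given $L^j$, consider the probe indexed by $\Pi$ that runs $L^j$ once and returns
\begin{equation}\label{eq:probe}
\hat f^j_\pi(\tau)=r(\tau)\min\{L^j_\pi(\tau),B\}/B .
\end{equation}
Let $L^{j+1}$ be the procedure of Lemma~\ref{lem:weights} for $p$, this probe and $\zeta=\kappa$. Independent runs of $L^0,\dots,L^D$ on a trajectory $\tau$ define a \emph{score} and an \emph{alarm set},
\[
S_\tau(\pi)=\frac{r(\tau)}{D}\sum_{j=0}^{D-1}\min\{L^j_\pi(\tau),B\},\qquad
A_\tau=\Big\{\pi:\max_{1\le j\le D}L^j_\pi(\tau)>B\Big\}.
\]

\paragraph{Learning a policy:} Let $p_1$ be uniform on $\Pi$. In round $t=1,\dots,N$, use the stack for $p_t$ as follows.
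\begin{enumerate}
\item Run one episode $\tau\sim P^{p_t}$ and let $S_t=S_\tau$.
\item With probability $\gamma C\kappa$, request a video $\tau'$ and let $A_t=A_{\tau'}$. Otherwise let $A_t=\emptyset$.
\item Set $p_{t+1}(\pi)\propto p_t(\pi)\exp\big(\kappa S_t(\pi)+\one\{\pi\in A_t\}\big)$.
\end{enumerate}
Finally, draw $t$ uniformly from $[N]$ and return $\hat\pi\sim p_t$.

\begin{theorem}\label{thm:rl}
For every MDP, reward, finite class $\Pi$ and video distribution $M$,
\[
\E J(\hat\pi)\ \ge\ \Big(\frac{\epsilon}{20CD}\Big)^{1/D}\big(J_C^*-\epsilon\big).
\]
The number of videos is binomial with mean at most $4C\log|\Pi|/\epsilon+1$. The number of calls is at most $(HKCD\log|\Pi|/\epsilon)^{O(D)}$.
\end{theorem}

The depth trades simulation for accuracy and does not affect the bound on videos.

\begin{corollary}\label{cor:depth}
With $O(C\log|\Pi|/\epsilon)$ videos in expectation:
\begin{enumerate}
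\item $D=1$ gives $\E J(\hat\pi)\ge\frac{\epsilon}{20C}(J^*_C-\epsilon)$ with polynomially many calls;
\item $D=\lceil2\log_2(20C/\epsilon)\rceil$ gives $\E J(\hat\pi)\ge\frac12(J^*_C-\epsilon)$ with quasi-polynomially many calls;
\item $D=\lceil\frac2\epsilon\log\frac{20C}{\epsilon^2}\rceil$ gives $\E J(\hat\pi)\ge J^*_C-2\epsilon$.
\end{enumerate}
\end{corollary}

We now return to the multi-task question. Let tasks $\mu\sim\eta$ share $\nu$ and $P$, and let task $\mu$ have value $J_\mu$ and expert $\pi_\mu\in\Pi$. Let $\cN$ be a known upper bound on $\sum_\tau\max_\mu P^{\pi_\mu}(\tau)$.

\begin{corollary}\label{cor:transfer}
Suppose each video comes from the expert of an independent source task. For a new task $\mu\sim\eta$, given its reward and no demonstration of it, the algorithm with $C=\cN/\epsilon$ and $D$ as in Corollary~\ref{cor:depth}(3) satisfies
\[
\E J_\mu(\hat\pi)\ge\E J_\mu(\pi_\mu)-3\epsilon .
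\]
It uses $O(\cN\log|\Pi|/\epsilon^2)$ source tasks in expectation.
\end{corollary}

\paragraph{Discussion:} Suppose the experts share a long and unknown skill and differ only at junction states, of which any episode visits at most $k$. Comparing with the policy that acts uniformly at junctions shows that $\cN=K^k$ is valid. The learner need not know where the junctions are. The choices made there can depend on the state and the task in arbitrary ways, so the new expert may be far from every source expert. Without videos, even the case $k=0$ contains combination locks, which take $2^{\Omega(H)}$ calls. With videos, polynomially many calls suffice for fixed $K$, $k$ and $\epsilon$.

Coverage of trajectories is stronger than coverage of each state distribution, and $C$ can be exponential in $H$ when a good policy differs from the videos at many steps. Proposition~\ref{prop:need} shows that the weaker notion is not enough.

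\subsection{Proof sketch}

The score never overestimates on average over $p$. It can underestimate a covered policy by much only if that policy triggers alarms on videos.

\begin{lemma}\label{lem:score}
For every $p$ and every run, $\sum_\pi p(\pi)S_\tau(\pi)\le r(\tau)$ and $p(A_\tau)\le D/B$. For every $\pi\in\Pi$,
\[
\E_{\tau\sim P^p}S_\tau(\pi)+\gamma C\Pr_{\tau\sim M}[\pi\in A_\tau]\ \ge\ \gamma J_C(\pi)-B\kappa .
\]
\end{lemma}

By Lemma~\ref{lem:weights}, the $j$th term of the expected score is about $\E_{P^\pi}[rL^j_\pi/L^{j+1}_\pi]$ or more. The product of these ratios over $j$ is $1/L^D_\pi$, which is at least $1/B$ when there is no alarm. Their average is then at least $\gamma$.

The left side of the inequality is, up to the factor $\kappa$, the expected gain of $\pi$ in one round. The average gain under $p_t$ is little more than $\kappa J(p_t)$, because alarm sets are light. The exponential weights bound completes the proof. Details are in Appendix~\ref{app:rl}.

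\section{Representation Learning from Grouped Videos}\label{sec:rep}

We now let the videos arrive in $T$ independent groups of $m$, one group per task, as in \citet{arora2020}. Each task may have its own MDP and simulator. Policies have the form $f\circ\phi$, with a representation $\phi\in\Phi$ and a head $f\in\cF$. Both classes are finite, and $\Pi$ is indexed by $\Phi\times\cF$. The reward of the new task is an unknown member of a finite class $\cR$, so we measure
\[
\err(q,\pi)=\max_{r\in\cR}\big|\E_{P^q}r-\E_{P^\pi}r\big| .
\]
We assume that one probe of price $w$ has the members of $\cR$ as its tests. For an explicitly known class, $w=1$.

\paragraph{Inner problem:} Given a prior $p_1$ and videos $\tau_1,\dots,\tau_m$, proceed in order. Apply Lemma~\ref{lem:weights} to $\tau_l$ with the distribution $p_l$, the tests $\{r,1-r:r\in\cR\}$ and $\zeta=1/(3m)$. Call the weights $L^{(l)}$ and set $p_{l+1}(\pi)=p_l(\pi)L^{(l)}_\pi$. Return the mixture $\bar p=\frac1m\sum_{l\le m}p_l$ and the products $W_\pi=\prod_{l\le m}L^{(l)}_\pi$.

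\paragraph{Learning the representation:} Let $Q_1$ be uniform on $\Phi$. For $t=1,\dots,T$, solve the inner problem on group $t$ with prior $Q_t\times\mathrm{Unif}(\cF)$. \emph{Flag} every $\phi$ with $\frac1{|\cF|}\sum_fW_{f\circ\phi}>T$. Obtain $Q_{t+1}$ by doubling the flagged weights and normalizing. Return $\hat Q=Q_t$ for a uniform $t\in[T]$.

\paragraph{Evaluating the representation:} For a new task $\mu\sim\eta$, solve the inner problem on $m$ videos of its expert with prior $\hat Q\times\mathrm{Unif}(\cF)$, and execute $\bar p$.

\begin{assumption}[Shared representation]\label{ass:rep}
There is $\phi^*\in\Phi$ such that every task in the support of $\eta$ has an expert $\pi_\mu=f_\mu\circ\phi^*$ with $f_\mu\in\cF$.
\end{assumption}

\begin{assumption}[Some groups are genuine]\label{ass:mix}
With probability $1/C$, a group consists of a task $\mu\sim\eta$ and $m$ independent videos of $\pi_\mu$. Otherwise its MDP and videos are arbitrary.
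\end{assumption}

\begin{theorem}\label{thm:rep}
Under Assumptions~\ref{ass:rep} and~\ref{ass:mix}, the policy learned on the new task satisfies
\[
\E\,\err(\bar p,\pi_\mu)\le2\sqrt{\frac{\log(9T|\cF|)}{m}}+\frac{2C(1+\log|\Phi|)}{T}.
\]
Each task uses $\mathrm{poly}(m,H,K)\cdot w\log(|\cR||\Pi|)$ calls.
\end{theorem}

Small groups also remove the depth from the RL guarantee, when the comparison policy is one of the demonstrators.

\begin{corollary}\label{cor:groups}
Suppose that with probability $1/C$ a group consists of $m$ independent videos of a fixed $\pi\in\Pi$, and that all groups use one MDP. Let $T=\lceil8C(1+\log(3|\Pi|/\delta))\rceil$ and $m=\lceil8\epsilon^{-2}\log(6T/\delta)\rceil$. Given the reward, $\mathrm{poly}(H,K,C,1/\epsilon,\log(|\Pi|/\delta))$ calls suffice to find a mixture $q$ with $J(q)\ge J(\pi)-2\epsilon$, with probability at least $1-\delta$.
\end{corollary}

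\paragraph{Discussion:} \citet{arora2020} assume a class $\cG$ containing the experts' value functions, and use softmax-linear heads on features of dimension $d$ and norm at most $R$. Appendix~\ref{app:ext} shows that Theorem~\ref{thm:rep} covers this setting for rewards that are sums over states. The error grows by $O(1/m)$, and $\log|\cF|$ becomes $Kd\log(1+2m^2HR)$.

For finite $\Phi$ and $\cG$, their guarantee asks for order $H^4R^2K^2\log|\Phi|/\epsilon^2$ tasks and at least order $H^4K^2\log|\cG|/\epsilon^2$ videos per task. It also leaves an error of $O(H^2)$ times a Bellman error, which does not shrink with more data. With $C=1$, Theorem~\ref{thm:rep} needs $O(\log|\Phi|/\epsilon)$ tasks and $\tilde O(Kd/\epsilon^2)$ videos per task, and leaves no such term. In exchange, it uses more simulation, depends on the dimension of the features instead of their norm, and transfers a distribution over representations instead of a single frozen one.

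\section{Lower Bounds}\label{sec:low}

In both results below, $K=2$, $H\ge6$, and the reward is a known function of the last state. The learner may output any policy. The proofs are in Appendix~\ref{app:low}.

\begin{proposition}[Number of videos]\label{prop:videos}
Let $C\ge1$, $0<\epsilon\le1/8$, and let $k\ge1$ be an integer. There is a class with $|\Pi|=2^{k(H-2)}$ for which the following holds. If a learner always makes fewer than $2^{H-5}$ calls and requests at most $Ck/(64\epsilon)$ videos in expectation, then on some instance with $J^*_C=8\epsilon$ its expected value is at most $2\epsilon$.
\end{proposition}

Take $H$ to be logarithmic in the call budget. Then the guarantees in Corollary~\ref{cor:depth}(2) and (3) require order $C\log|\Pi|/\epsilon$ videos, divided by the logarithm of that budget. For part (2) the gap is polylogarithmic.

\begin{proposition}[Resets and whole trajectories]\label{prop:need}
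For every $n$ there is a class with $|\Pi|=2^{H-2}$ and a family of MDPs, each with a policy $\pi^*\in\Pi$ of value $1$, for which the following holds. A learner with $n$ videos and fewer than $2^{H-5}$ calls has expected value at most $3/4$ on some instance, in each of two cases:
\begin{enumerate}
\item $M=P^{\pi^*}$, but the learner can reset only to states returned by its own calls;
\item all resets of Section~\ref{sec:pre} are allowed, but $M$ only satisfies $P^{\pi^*}(s_h=s)\le2M(s_h=s)$ for all $h$ and $s$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:con}

Videos of other tasks can replace exploration on a new task, provided they cover the trajectories of a good policy and the simulator can be restarted from them. This requires no action labels, no task labels and no model of the demonstrators. The main open question is whether near-optimality from ungrouped videos is possible with a number of calls polynomial in $C$ and $1/\epsilon$. We have no lower bound that rules this out. It would also be interesting to reduce the large polynomial in Lemma~\ref{lem:weights}, and to implement the updates with an optimization oracle for $\Pi$.

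\appendix

\section{Proofs for Simulated Likelihood Ratios}\label{app:weights}

Fix a probe. For a prefix $x=(s_1,\dots,s_h)$, let $V_i^\pi(x)$ be the expectation of $f_i$ when $x$ is completed by running $\pi$ from $s_h$. This is defined even when $x$ does not obey the dynamics. For a distribution $q$ over $\Pi$, let $V_i^q(x)=\sum_\pi q(\pi)V_i^\pi(x)$.

\subsection{Guessing one action}

Fix $q$ and a prefix $x$ of length less than $H$ with last state $s$. For a next state $s'$ define
\[
y_i(s')=\sum_\pi q(\pi)\,V_i^\pi(x,s')\,\pi(s)\in\mathbb{R}^K .
\]
Conditioning on the action taken at $s$ gives
\begin{equation}\label{eq:bell}
\sum_{b\in\cA}\E_{s'\sim P_{s,b}}\,y_i(s')_b=V_i^q(x).
\end{equation}
One rollout estimates all of these vectors without bias. Draw $\pi\sim q$, complete $(x,s')$ with $\pi$, run the probe, and return $\hat y_i(s')=\hat f_i\,\pi(s)$. This takes at most $H+w$ calls, and $\hat y_i\ge0$ and $\|\hat y_i\|_1\le1$.

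Let $\Delta_\alpha$ be the set of probability vectors on $\cA$ whose entries are all at least $\alpha$.

\begin{lemma}\label{lem:label}
Let $0<\alpha\le1/(2K)$. There is a randomized procedure that maps a state $s'$ to a vector $\rho\in\Delta_\alpha$ using $O(\alpha^{-12}(H+w)\log(2|\cI||\Pi|))$ calls, such that for all $i\in\cI$ and $u\in U:=\{\pi(s):\pi\in\Pi\}$,
\[
\E_{b\sim u,\ s'\sim P_{s,b}}\left[\frac{\ip{y_i(s')}{\rho}}{\ip{u}{\rho}}\right]\le V_i^q(x)+7K\alpha .
\]
The expectation includes the randomness of the procedure.
\end{lemma}

\begin{proof}
For $u\in U$, $\rho\in\Delta_\alpha$ and $y\ge0$ with $\|y\|_1\le1$, let
\[
v(u,y,\rho)=\frac{\ip{y}{\rho}}{\ip{u}{\rho}}\,u-y .
\]
This is a difference of two nonnegative vectors whose $\ell_1$ norms are at most $1/\alpha$ and $1$. Hence
\begin{equation}\label{eq:v}
\ip{v}{\rho}=0,\qquad\sum_bv_b\ge-1,\qquad-1\le v_b\le1/\alpha,\qquad\|v\|_2^2\le2/\alpha^2 .
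\end{equation}

\emph{The predictors.} Let $k_0=\lceil\alpha^{-4}\rceil$. We choose pairs $(i_k,u_k)\in\cI\times U$ for $0\le k<k_0$. They define randomized predictors: $\rho^0(s')$ is uniform, and
\[
\rho^{k+1}(s')=\mathrm{Proj}_{\Delta_\alpha}\Big(\rho^k(s')+\alpha^3\,v\big(u_k,\hat y_{i_k}(s'),\rho^k(s')\big)\Big).
\]
Here the projection is Euclidean and each step uses a fresh rollout. Evaluating $\rho^k$ at a state takes $k$ rollouts.

Given the first $k$ pairs, let $b$ be uniform on $\cA$, let $s'\sim P_{s,b}$, and define
\[
\Gamma_k(i,u)=\E\Big[v\big(u,\hat y_i(s'),\rho^k(s')\big)_b\Big].
\]
Given $s'$, the fresh rollout is independent of $b$ and $\rho^k(s')$. Since $v$ is linear in $y$, equation~\eqref{eq:bell} gives
\begin{equation}\label{eq:gamma}
K\,\Gamma_k(i,u)=\E_{b\sim u,\ s'\sim P_{s,b}}\left[\frac{\ip{y_i(s')}{\rho^k(s')}}{\ip{u}{\rho^k(s')}}\right]-V_i^q(x).
\end{equation}

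\emph{Choosing the pairs.} One draw of $b$, $s'$, $\rho^k(s')$ and a fresh rollout estimates every $\Gamma_k(i,u)$ without bias. Average $n_0=\lceil2\alpha^{-4}\log(2|\cI||\Pi|)\rceil$ independent draws, and let $(i_k,u_k)$ maximize the average. Each draw lies in an interval of length at most $2/\alpha$. By Hoeffding's lemma and the maximal inequality, the expected largest estimation error is at most $\alpha^{-1}\sqrt{2\log(2|\cI||\Pi|)/n_0}\le\alpha$. Thus
\begin{equation}\label{eq:select}
\E\max_{i,u}\Gamma_k(i,u)\le\E\,\Gamma_k(i_k,u_k)+2\alpha .
\end{equation}

\emph{The potential.} Let $z_b=(1-K\alpha)e_b+\alpha\one\in\Delta_\alpha$. Condition on all the chosen pairs and let $\Psi_k=\E\|\rho^k(s')-z_b\|_2^2$, for a fresh uniform $b$ and $s'\sim P_{s,b}$. Then $\Psi_0\le1$. By~\eqref{eq:v},
\[
\ip{v}{z_b-\rho}\ge(1-K\alpha)v_b-\alpha .
\]
Projection does not increase the distance to $z_b$, so
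\[
\Psi_{k+1}\le\Psi_k-2\alpha^3(1-K\alpha)\,\Gamma_k(i_k,u_k)+2\alpha^4+2\alpha^4 .
\]
Sum over $k$ and use $\Psi_{k_0}\ge0$, $\alpha^4k_0\ge1$ and $1-K\alpha\ge1/2$. This gives
\[
\frac1{k_0}\sum_{k<k_0}\Gamma_k(i_k,u_k)\le\frac{1+4\alpha^4k_0}{2\alpha^3(1-K\alpha)k_0}\le5\alpha .
\]

The procedure chooses the pairs without looking at its input $s'$. It then draws $k$ uniformly from $\{0,\dots,k_0-1\}$ and returns $\rho^k(s')$. By~\eqref{eq:select}, $\E\,\Gamma_k(i,u)\le7\alpha$ for every $(i,u)$, and~\eqref{eq:gamma} gives the claim. The procedure uses $O(k_0^2n_0)$ rollouts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

Add the constant test $f_0\equiv1$ to the probe. Let $\alpha=\zeta/(14HK)$ and $\xi=7K\alpha=\zeta/(2H)$. Given $\tau$, write $x_h=(s_1,\dots,s_h)$ and set $\ell_1\equiv1$. Let
\[
Z_h=\sum_{\pi'}p(\pi')\ell_h(\pi'),\qquad q_h(\pi')=p(\pi')\ell_h(\pi')/Z_h .
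\]
For $h<H$, apply Lemma~\ref{lem:label} with $q_h$ and $x_h$ to the input $s_{h+1}$. Call the result $\rho_h$, and set $\ell_{h+1}(\pi')=\ell_h(\pi')\ip{\pi'(s_h)}{\rho_h}$. Return $L_{\pi'}=\ell_H(\pi')/Z_H$. These weights are positive and satisfy property 1. Property 3 follows from $H+w\le2Hw$.

For property 2, fix $\pi\in\Pi$ and let $\tau\sim P^\pi$. Define
\[
X_h^i=\frac{\sum_{\pi'}p(\pi')\ell_h(\pi')V_i^{\pi'}(x_h)}{\ell_h(\pi)} .
\]
Then $X_h^0=Z_h/\ell_h(\pi)$ and $X_h^i=X_h^0\,V_i^{q_h}(x_h)$. Let $y_i$ be defined from $q_h$ and $x_h$, and let $u=\pi(s_h)$. The update of $\ell$ gives
\[
X_{h+1}^i=X_h^0\cdot\frac{\ip{y_i(s_{h+1})}{\rho_h}}{\ip{u}{\rho_h}} .
\]
Condition on $x_h$ and $\rho_1,\dots,\rho_{h-1}$. These labels depend on $\tau$ only through $x_h$, so $s_{h+1}$ has law $\sum_bu_bP_{s_h,b}$. By Lemma~\ref{lem:label}, the conditional expectation of $X^i_{h+1}$ is at most $X_h^i+\xi X_h^0$.

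For $i=0$ this gives $\E X_h^0\le(1+\xi)^H\le2$. For general $i$ it then gives $\E X_H^i\le\E X_1^i+2H\xi$. Finally, $X_H^i=f_i(\tau)/L_\pi(\tau)$, $\E X_1^i=\E_{P^p}f_i$ and $2H\xi=\zeta$. \qed

\section{Proofs for Reinforcement Learning}\label{app:rl}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
Each $L^j$ averages to one under $p$. This gives the bound on the average score. Markov's inequality and a union bound over $j$ give $p(A_\tau)\le D/B$.

Fix $\pi$. Apply property 2 of Lemma~\ref{lem:weights} to $L^{j+1}$, with the policy $\pi$ and the test~\eqref{eq:probe} of index $\pi$. Given $\tau$, the runs of $L^j$ and $L^{j+1}$ are independent. Hence
\[
\E_{\tau\sim P^\pi}\left[r(\tau)\frac{\min\{L^j_\pi,B\}}{L^{j+1}_\pi}\right]\le\E_{\tau\sim P^p}\big[r(\tau)\min\{L^j_\pi,B\}\big]+B\kappa .
\]
If $\pi\notin A_\tau$, no truncation occurs. The inequality of arithmetic and geometric means then gives
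\[
\frac1D\sum_{j=0}^{D-1}\frac{\min\{L^j_\pi,B\}}{L^{j+1}_\pi}\ge\left(\frac{L^0_\pi}{L^D_\pi}\right)^{1/D}\ge\gamma .
\]
Averaging the first display over $j$, we obtain
\[
\E_{P^p}S_\tau(\pi)+B\kappa\ge\gamma\sum_\tau P^\pi(\tau)\,r(\tau)\Pr[\pi\notin A_\tau\mid\tau].
\]
Replace $P^\pi(\tau)$ by the smaller number $\min\{P^\pi(\tau),CM(\tau)\}$. Since $r\le1$, the resulting sum is at least $J_C(\pi)-C\Pr_{\tau\sim M}[\pi\in A_\tau]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rl}]
The parameters satisfy $\gamma C\kappa\le1$ and $B\kappa=\gamma\epsilon/4\le1$. Let
\[
g_t(\pi)=\kappa S_t(\pi)+\one\{\pi\in A_t\},\qquad Y_t=\sum_\pi p_t(\pi)e^{g_t(\pi)} .
\]
Let $\pi^*$ attain $J^*_C$. Since $p_{N+1}(\pi^*)\le1$,
\begin{equation}\label{eq:mw}
\sum_{t=1}^Ng_t(\pi^*)\le\log|\Pi|+\sum_{t=1}^N\log Y_t .
\end{equation}
Write $\E_t$ for expectation given the earlier rounds. A video is requested with probability $\gamma C\kappa$, so Lemma~\ref{lem:score} gives
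\[
\E_t\,g_t(\pi^*)\ge\kappa\,(\gamma J_C^*-B\kappa).
\]
For $x\in[0,1]$ and $y\in\{0,1\}$ we have $e^{x+y}\le1+x+x^2+5y$. Apply this with $x=\kappa S_t(\pi)$. Since $S_t\le B$ and $\sum_\pi p_t(\pi)S_t(\pi)\le r(\tau)\le1$,
\[
\log Y_t\le\kappa\,r(\tau)+\kappa^2B+5\,p_t(A_t).
\]
Using $p_t(A_t)\le D/B$ in rounds with a video,
\[
\E_t\log Y_t\le\kappa\Big(J(p_t)+B\kappa+\frac{5\gamma CD}{B}\Big).
\]
Take expectations in~\eqref{eq:mw} and divide by $\kappa N$:
\[
\E J(\hat\pi)\ge\gamma J_C^*-2B\kappa-\frac{5\gamma CD}{B}-\frac{\log|\Pi|}{\kappa N}.
\]
The three subtracted terms are at most $\gamma\epsilon/2$, $\gamma\epsilon/4$ and $\gamma\epsilon/4$. This proves the bound on the value.

The number of videos is binomial with mean $\gamma C\kappa N\le4C\log|\Pi|/\epsilon+1$. If a run of $L^j$ makes at most $c_j$ calls, then $c_0=0$ and we may take $c_{j+1}=\Lambda(c_j+1)$. So $c_j\le(2\Lambda)^j$. Each round uses one episode and at most two runs of each $L^j$. Since $\gamma\ge1/B$, both $N$ and $\Lambda$ are bounded by a fixed polynomial in $HKCD\log|\Pi|/\epsilon$. The bound on calls follows.
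\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:depth}]
All claims are trivial if $J^*_C<\epsilon$, so assume otherwise. Part 1 is immediate. In part 2, $D\ge8$, so $2^{D/2}\ge\max\{D,20C/\epsilon\}$ and $B\le2^D$. In part 3, let $x=\epsilon D$. Then $\log B=\log(20C/\epsilon^2)+\log x\le x/2+x/2$, so $\gamma\ge e^{-\epsilon}\ge1-\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:transfer}]
Here $M=\E_\mu P^{\pi_\mu}$. For the reward of task $\mu$, the covered value of $\pi_\mu$ is at least $J_\mu(\pi_\mu)-b_\mu$, where $b_\mu=\Pr_{\tau\sim P^{\pi_\mu}}[P^{\pi_\mu}(\tau)>CM(\tau)]$. By Markov's inequality,
\[
\E_\mu b_\mu\le\frac1C\sum_{\tau:M(\tau)>0}\frac{\E_\mu[P^{\pi_\mu}(\tau)^2]}{M(\tau)}\le\frac1C\sum_\tau\max_\mu P^{\pi_\mu}(\tau)\le\epsilon .
\]
Apply Corollary~\ref{cor:depth}(3) to each $\mu$ and average.
\end{proof}

\section{Proofs for Grouped Videos}\label{app:rep}

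\begin{lemma}\label{lem:inner}
For any prior, if the videos are independent draws from $P^\pi$ with $\pi\in\Pi$, then the inner problem satisfies
\[
\E\Big[W_\pi^{-1/2}\exp\big(\tfrac{3m}{16}\,\err(\bar p,\pi)^2\big)\Big]\le2 .
\]
\end{lemma}

\begin{proof}
Condition on everything before video $l$. Let $r\in\cR$ attain $\err(p_l,\pi)$. Write $\bar r=\E_{P^\pi}r$ and $e_l=\E_{P^{p_l}}r-\bar r$, and consider the function
\[
g=1-\tfrac{e_l}{2}(r-\bar r).
\]
It equals $\beta_1r+\beta_2(1-r)$ for some $\beta_1,\beta_2\in[1/2,3/2]$. Lemma~\ref{lem:weights} therefore gives
\[
\E\big[g(\tau_l)/L^{(l)}_\pi\big]\le\E_{P^{p_l}}g+3\zeta=1-e_l^2/2+1/m .
\]
Since $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$, and the variance of $r$ is at most $1/4$, we also have $\E[1/g(\tau_l)]\le1+e_l^2/8$. By the Cauchy--Schwarz inequality,
\[
\E\big[(L^{(l)}_\pi)^{-1/2}\big]\le\exp\Big(-\frac{3e_l^2}{16}+\frac1{2m}\Big).
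\]
Each $e_l$ is determined before video $l$. Iterating the bound gives $\E[W_\pi^{-1/2}\exp(\frac3{16}\sum_le_l^2)]\le e^{1/2}\le2$. By convexity, $m\cdot\err(\bar p,\pi)^2\le\sum_le_l^2$.
\end{proof}

\begin{lemma}\label{lem:flags}
On every run, each $\phi$ is flagged at most $2(1+\log|\Phi|)$ times.
\end{lemma}

\begin{proof}
In every inner problem, $\sum_\pi p_1(\pi)W_\pi=\sum_\pi p_{m+1}(\pi)=1$. By Markov's inequality the flagged set has $Q_t$-mass at most $1/T$, so the normalizing constant is at most $1+1/T$. If $\phi$ is flagged $k$ times, then $1\ge Q_{T+1}(\phi)\ge2^k/(e|\Phi|)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rep}]
Let $b_t$ be the probability, given $Q_t$, that a fresh genuine group flags $\phi^*$. Group $t$ flags $\phi^*$ with conditional probability at least $b_t/C$. By Lemma~\ref{lem:flags}, the new task would flag $\phi^*$ with probability
\[
\frac1T\sum_t\E b_t\le\frac{2C(1+\log|\Phi|)}{T}.
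\]
On this event we bound the error by $1$. Off this event, $W_{\pi_\mu}\le T|\cF|$. Let $Y$ equal $\err(\bar p,\pi_\mu)$ off the event and $0$ on it. Lemma~\ref{lem:inner}, applied given $\hat Q$ and $\mu$, gives
\[
\E\exp\big(\tfrac{3m}{16}Y^2\big)\le1+2\sqrt{T|\cF|}\le\sqrt{9T|\cF|}.
\]
By Jensen's inequality, $(\E Y)^2\le\frac{8}{3m}\log(9T|\cF|)$. Adding the two contributions proves the error bound. The bound on calls is property 3 of Lemma~\ref{lem:weights}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:groups}]
Run the algorithm of Section~\ref{sec:rep} with $\Phi=\Pi$, a single trivial head and $\cR=\{r\}$. Let $\bar p_t$ be the mixture returned on group $t$.

By the Chernoff bound, with probability at least $1-\delta/3$ there are at least $T/(2C)>2(1+\log|\Pi|)$ genuine groups. By Lemma~\ref{lem:flags}, one of them does not flag $\pi$. By Lemma~\ref{lem:inner} and Markov's inequality, a given genuine group has both $W_\pi\le T$ and $\err(\bar p_t,\pi)>\epsilon$ with probability at most $2\sqrt T\,e^{-3m\epsilon^2/16}\le\delta/(3T)$. So with probability at least $1-2\delta/3$, some $t$ has $J(\bar p_t)\ge J(\pi)-\epsilon$.

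Estimate each $J(\bar p_t)$ from $O(\epsilon^{-2}\log(T/\delta))$ episodes. With probability at least $1-\delta/3$, all estimates are within $\epsilon/2$. Return the mixture with the largest estimate.
\end{proof}

\subsection{Value classes and linear heads}\label{app:ext}

Suppose $r(\tau)=\sum_hr_h(s_h)\in[0,1]$ is unknown, but the expert's value functions $V^*_h$ lie in a known finite class $\cG$ of functions bounded by $1$. Define a probe indexed by $(g_1,\dots,g_H,\pi)\in\cG^H\times\Pi$. For each $h<H$ and each action $a$, it draws $Hm^2$ states from $P_{s_h,a}$. Let $\hat P_{h,a}$ denote the average over these states. The probe returns
\[
g_H(s_H)+\sum_{h<H}\Big(g_h(s_h)-\sum_a\pi(s_h)_a\,\hat P_{h,a}\,g_{h+1}\Big),
\]
clipped to $[0,1]$. Its price is at most $KH^2m^2$.

At the index $(V^*_1,\dots,V^*_H,\pi_\mu)$, the Bellman equation shows that the unclipped output has mean $r(\tau)$, and its variance is at most $1/m^2$. Clipping only moves the output toward $r(\tau)$, so this test is within $1/m$ of $r$ on every trajectory. Take $\cR$ to be the tests of the probe. Then Theorem~\ref{thm:rep} bounds the gap in the true reward, with an extra term $2/m$.

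Now let the heads be $z\mapsto\mathrm{softmax}(\Theta z)$ with $\Theta\in\mathbb{R}^{K\times d}$, $\|\Theta\|_F\le1$ and $\|z\|_2\le R$. Let $\cF$ be a net of radius $1/(m^2HR)$ in Frobenius norm, with at most $(1+2m^2HR)^{Kd}$ points. Rounding an expert to the net changes each action distribution by at most $1/(m^2H)$ in total variation. It therefore changes the law of $m$ videos by at most $1/m$, and the test above by at most $2/m^2$. In the proof of Theorem~\ref{thm:rep}, the bound on the probability of a flag is unaffected. The bound on $\E Y$ holds for the rounded expert, and transfers to the true one by coupling at a cost of $O(1/m)$.

\section{Proofs of the Lower Bounds}\label{app:low}

Let $\ell=H-2$. Both constructions use complete binary trees of depth $\ell$, in which the action selects a child. Each leaf leads to one of two final states, \emph{win} with reward $1$ or \emph{lose} with reward $0$. We choose the instance at random and bound the learner's average value. Counting the evaluation episode as one further query of a leaf, the learner queries at most $2^\ell/8$ leaves.

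\begin{proof}[\bf Proof of Proposition~\ref{prop:videos}]
There are $k$ trees. The initial state is the root of tree $i$ with probability $8\epsilon/k$. With the remaining probability it begins a fixed losing trajectory $\tau_0$. In tree $i$, only the leaf $\theta_i$ wins, where the $\theta_i$ are independent and uniform. The class $\Pi$ has one policy for each choice of one leaf per tree. Let $\pi^*$ choose the winning leaves, and let $M=\frac1CP^{\pi^*}+(1-\frac1C)\delta_{\tau_0}$. Then $J_C^*=8\epsilon$.

Fix $i$. Each video lies in tree $i$ with probability $8\epsilon/(Ck)$. By Wald's identity, the learner sees such a video with probability at most $1/8$. Consider a modified run in which every leaf of tree $i$ loses, and which halts if a video in tree $i$ is drawn. This run is independent of $\theta_i$, so it queries $\theta_i$ with probability at most $1/8$. The real run agrees with it until one of these two events occurs. Hence the output wins from root $i$ with probability at most $1/4$, and its expected value is at most $2\epsilon$.
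\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:need}]
Let $\Pi$ consist of the $2^\ell$ fixed action sequences, and let $\pi^*$ be a uniformly random sequence $\theta$. There are $2X$ trees, half positive and half negative. Leaf $\theta$ wins in positive trees and loses in negative trees. The outcome of every other leaf is fixed by an independent fair coin. The initial state is the root of a uniform positive tree, so $J(\pi^*)=1$. The tree nodes at each level are renamed by a uniformly random permutation.

In case 1, $M=P^{\pi^*}$. In case 2, the frames of a video are independent: frame $h$ is the state at level $h$ on the path $\theta$ in a tree drawn uniformly from all $2X$ trees. This gives the stated bound on marginals.

Videos, calls and the evaluation episode draw at most $nH+2^\ell$ trees. Choose $X$ so large that, except with probability $1/8$, the run can be coupled with an ideal run in which every draw produces a new tree. In the ideal run, each newly seen node gets a uniform unused name, which reveals nothing. In case 1, a video is thus a list of unusable names followed by \emph{win}. In case 2, the sign of each video tree is a fair coin, so the leaves below every frame have independent fair outcomes.

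In both cases, the ideal run depends on $\theta$ only through leaf $\theta$ in trees entered from the initial distribution. Replace the outcomes of those leaves by fair coins. The resulting run is independent of $\theta$, so it queries such a leaf with probability at most $1/8$. Its evaluation episode wins with probability $1/2$. The expected value in the real run is therefore at most $1/2+1/8+1/8=3/4$.
\end{proof}

\end{document}
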